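# The Sample Complexity of Inventory Control without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many demand samples does multistage inventory control need when batch sizes, setup costs, lead times, lost sales or perishability leave the optimal policy without usable structure? We answer this question for a single product with independent, fully observed demands in $[0,\bar D]$. Our one structural assumption is that, for each fixed ordering plan, the total cost is $L$-Lipschitz in the path of cumulative demand. With $N\ge2$ samples for each of $T$ periods, the minimax regret over this class is $\tilde\Theta(L\bar D\sqrt{T/N})$, whatever the number of states and actions. The features above give $L=O(T)$ when unit costs are bounded. In the worst case, therefore, $\tilde\Theta(T^3\epsilon^{-2})$ samples per period are necessary and sufficient for additive error $\epsilon$, a factor $T$ below what a period-by-period analysis gives. The plug-in policy attains this rate when $N\ge T$, but can miss it by a polynomial factor when $N$ is much smaller. A version that updates its information less often attains it for every $N\ge2$. The results concern samples, not running time.

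**Keywords:** inventory control, sample complexity, nonconvex dynamic programming, sample average approximation, value of information

## 1. Introduction

We consider a retailer who plans for $T$ periods and knows the demand distributions only through samples. The *base model* has linear holding and backlog costs, no lead time, and free, unconstrained orders. Levi et al. (2007) gave the first sample bound for it. The manuscript *Provably Sample-Efficient Inventory Control* (cited below as PSIC) proposed a variance-reduced algorithm with a bound of $\tilde O(T^3\epsilon^{-2})$ samples per period.

PSIC also advanced three broader ideas: Lipschitz continuity can take the place of convexity, the cubic rate is unavoidable, and plug-in policies are not enough. The last two fail in the base model. There the plug-in policy needs only $O(T^2\epsilon^{-2})$ samples per period, and this is optimal (Xie et al., 2026; Qin et al., 2026).

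Those sharp results rely on the optimality of base-stock policies. A retailer who buys perishable goods by the pallet from two suppliers has no such structure. Her dynamic program is nonconvex and its state can have large dimension. This leaves two questions.

1. What is the sample complexity of inventory control when nothing is known about the form of an optimal policy?
2. Does the plug-in policy attain it?

### 1.1. Our Approach and Main Contributions

Demand acts on stock through its partial sums. We assume that the cost of each fixed plan is $L$-Lipschitz in these sums, and that demands are independent, bounded and uncensored. For this class, all three ideas of PSIC turn out to be correct.

- **An upper bound without convexity.** For a single product, one algorithm has regret $\tilde O(L\bar D\sqrt{T/N})$ for every $N\ge2$ (Theorem 10). Ordering costs and constraints are arbitrary, and the bound does not depend on the state or action space.
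- **Matching lower bounds for policy learning.** A total of $\Omega(T^4\epsilon^{-2})$ samples can be necessary (Theorem 2). This happens in a backlog system with identically distributed demands. For $\epsilon\le cT$, it also happens in a lost-sales system that never holds more than two units.
- **The rate of the plug-in policy.** Its worst-case regret over the class is $\tilde\Theta(L\bar D(\sqrt{T/N}+T/N))$ (Propositions 3 and 8).
- **Several products.** The $\sqrt{T/N}$ rate persists for $m$ products and $K$ supply states, with an extra factor of about $\sqrt{m\log K}$, once $N$ exceeds about $T\log K$ (Theorem 11).

The proof has two main steps. First, we compare the problem with copies of itself in which the demand path is displaced. The difference between their value functions is nearly a bounded submartingale. Averaging over displacements shows that estimation errors from different periods largely cancel. Second, we show that in a problem with $n$ stages and noise bounded by $s$, seeing every noise term one stage early is worth only $O(Ls\log n)$ in total. This allows us to merge periods when data are scarce.

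### 1.2. Related Works

| Model | Samples per period | Lower bound for policy learning | Reference |
|---|---|---|---|
| Base | $\tilde O(T^6\epsilon^{-2})$ | – | Levi et al. (2007) |
| Base with capacities | $\tilde O(T^8\epsilon^{-2})$ | single period | Cheung and Simchi-Levi (2019) |
| Base | $\tilde O(T^3\epsilon^{-2})$ | see below | PSIC |
| Base | $O(T^2\epsilon^{-2})$ | $\Omega(T^2\epsilon^{-2})$ | Xie et al. (2026); Qin et al. (2026) |
| Lipschitz, $L=O(T)$ | $O(T^4\epsilon^{-2})$ | – | period-by-period bound |
| Lipschitz, $L=O(T)$ | $\tilde O(T^3\epsilon^{-2})$ | $\Omega(T^3\epsilon^{-2})$ | this paper |

*Table 1: Bounds for additive error $\epsilon$. The first two rows are relative-error results that allow unbounded demand, converted as in PSIC.*

The lower bound in PSIC embeds a Markov chain of Azar et al. (2013). Ordering nothing is optimal throughout that family, so the bound concerns estimating the cost rather than finding a policy. Qin et al. (2026) and Han et al. (2026) separate these two tasks. Theorem 2(b) keeps the idea of a leftover unit waiting for a rare demand, and adds a decision that affects whether the unit leaves.

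Without policy structure, the standard argument bounds each period's error by a Wasserstein distance and adds the bounds; see Pflug and Pichler (2012) and Leclère (2026) for arguments of this type. Here it gives $L\bar DT/\sqrt N$. The total-variance method (Azar et al., 2013; Sidford et al., 2018) does not improve this by itself, because the total cost can have variance of order $L^2\bar D^2T$. The policy-independent bounds of Guo et al. (2021) for product distributions scale with the range of the cost, which can be of order $L\bar DT$.

We use the total-variance identity, applied to differences of value functions, and a self-bounding step in the spirit of Zhang et al. (2021). Our displacement is a Gaussian form of the binary-tree noise of Dwork et al. (2010) and Chan et al. (2011). Bounding the value of information by a causal coupling follows Acciaio et al. (2020). We have not found the particular coupling of Lemma 9 in the literature.

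## 2. Model, Data, and Structural Results

### 2.1. Notations

Let $[n]=\{1,\dots,n\}$, and let $e_t$ be the $t$-th unit vector. For a finite sequence $x$, put
$$\|x\|=\max_t|x_1+\dots+x_t|.$$
We write $\mu f=\int f\,d\mu$. The letters $C,c$ denote positive universal constants that may change from line to line. A tilde on an order symbol hides logarithmic factors. For a failure probability $\delta\in(0,1/2]$, put $\ell=\log(4TN/\delta)$.

### 2.2. Learning Protocol

**Model.** In period $t$ the retailer takes an action $a_t$ and then observes the demand $D_t$. Demands are independent, and $D_t$ has an unknown law $P_t$ on $[0,\bar D]$. The plan $a=(a_1,\dots,a_T)$ must belong to a known set $\mathcal A$. We take $\mathcal A$ to be finite so that minimizers exist and are measurable. Its size is unrestricted, so order quantities may lie on arbitrarily fine grids. The total cost, from a given initial state, is a known function $G(a,d)$ of the plan and the demand path.

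**Assumption L.** $|G(a,d)-G(a,d')|\le L\|d-d'\|$ for all $a\in\mathcal A$ and all $d,d'$.

We extend $G(a,\cdot)$ to $\mathbb R^T$ with the same constant, for instance by $\inf_{d'}\{G(a,d')+L\|d-d'\|\}$. Nothing is assumed about how $G$ depends on $a$.

**Data and regret.** The retailer has $N$ samples from each $P_t$, all mutually independent. A policy $\pi$ chooses a feasible $a_t$ as a function of $D_{1:t-1}$. Its expected cost is $J(\pi)$, and its regret is $\operatorname{Reg}(\pi)=J(\pi)-J^*$, where $J^*=\min_\pi J(\pi)$. The policy is $\epsilon$-optimal if its regret is at most $\epsilon$.

### 2.3. Optimal and Plug-in Policies

When the laws are known, an optimal policy $\pi^*$ selects minimizers in
$$V_T=G,\qquad V_{t-1}(a_{1:t-1},d_{1:t-1})=\min_{a_t}\int V_t(a_{1:t},d_{1:t-1},x)\,P_t(dx).\tag{1}$$
The minimum runs over actions that can be continued to a plan in $\mathcal A$.

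Replacing each $P_t$ by its empirical law $\hat P_t$ gives functions $\hat V_t$. The plug-in policy, also called the sample average approximation (SAA) policy, selects a minimizer in this recursion at every history. We denote it by $\hat\pi$.

### 2.4. Systems That Satisfy the Assumption

Let $R_t(a)$ be the total quantity received by period $t$, including initial stock. Let $\Phi(a)$ be the supply cost. Both are arbitrary functions of the plan. Together with $\mathcal A$, they can encode deterministic lead times, several suppliers, capacities, batches, setup costs, discounts and purchase commitments. They also encode the upstream stages of serial and assembly systems, whose stocks depend only on the plan. Write $S_t=d_1+\dots+d_t$.

*Backlog.* Period $t$ is charged a function of the net stock $R_t-S_t$.

*Lost sales, with or without disposal.* The cumulative quantity that has left stock satisfies $O_0=0$ and
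$$O_t=\max\{E_t,\min\{O_{t-1}+d_t,R_t\}\}.$$
Here $E_t(a)\le R_t(a)$ is the quantity that must be gone by the end of period $t$. Ordinary lost sales has $E_t=0$. A lifetime $\tau$ with first-in-first-out issuing has $E_t=R_{t-\tau+1}$. An overnight storage limit $W$ has $E_t=R_t-W$. Period $t$ is charged separate functions of the stock $R_t-O_t$, the lost demand $(O_{t-1}+d_t-R_t)^+$, and the waste $(E_t-O_{t-1}-d_t)^+$.

**Lemma 1.** *If each of these charges is $\bar c$-Lipschitz, then Assumption L holds with $L\le6\bar cT$.*

*Proof.* The backlog case is immediate. Under lost sales, $O_t-S_t$ is obtained by clipping $O_{t-1}-S_{t-1}$ to $[E_t-S_t,R_t-S_t]$. Clipping is 1-Lipschitz in the maximum norm of its three arguments. By induction, replacing $d$ by $d'$ changes $O_t-S_t$ by at most $\|d-d'\|$. Hence $O_t$ and $O_{t-1}+d_t=(O_{t-1}-S_{t-1})+S_t$ change by at most $2\|d-d'\|$. ∎

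## 3. Sample Complexity Lower Bounds

**Theorem 2.** *Consider any possibly randomized algorithm that uses $N_{\rm tot}\ge1$ samples, allocated to the periods in advance.*

*(a) There is a backlog system with linear costs, $L=3T$, and a family of i.i.d. Bernoulli demands such that, for some member of the family,*
$$\operatorname{Reg}\ge \frac{T^2}{4\sqrt{N_{\rm tot}}}\quad\text{with probability at least }1/4.$$

*(b) For even $T\ge8$, there is a lost-sales system with linear costs, $L\le 2T$, demand and stock at most 2, and cost at most 1 per period, such that for some independent demands,*
$$\operatorname{Reg}\ge c\min\{T,\,T^2/\sqrt{N_{\rm tot}}\}\quad\text{with probability at least }1/32.$$

Taking $N_{\rm tot}=NT$ in (a) and rescaling costs and demands gives the lower bound $L\bar D\sqrt{T/N}/12$ for all $L,\bar D,T,N$. Part (b) shows that the cubic rate does not require large stocks or large costs per period.

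SAA has a further source of error. The next instance is a booking problem in the Lipschitz class, rather than one of the systems of Section 2.4.

**Proposition 3.** *Let $2\le N\le cT/\log(2T)$. There is a problem satisfying Assumption L with $\bar D=1$ such that, with probability at least $3/4$, every SAA policy has regret at least $cLT/(N\log(2T))$.*

Both results are proved in Appendix A.

## 4. A Sample-Optimal Algorithm

### 4.1. Additional Notations

By rescaling, take $\bar D=1$ until Section 4.4. In the analysis of SAA, the samples are held fixed and $\mathbb E$ averages over a fresh demand path. The actions $a_t$ are always those chosen by $\hat\pi$ on that path. Put $\mathcal F_t=\sigma(D_{1:t})$ and $\Delta_t=P_t-\hat P_t$.

For $\eta\in\mathbb R^T$, let $\hat V^\eta_t$ solve the empirical recursion with terminal cost $G(a,d+\eta)$. Define
$$f^\eta_t(x)=\hat V^\eta_t(a_{1:t},D_{1:t-1},x),\qquad X^\eta_t=\hat V_t^\eta(a_{1:t},D_{1:t}),\qquad M^\eta_t=X^\eta_t-X^0_t .$$
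The function $f_t^\eta$ is $\mathcal F_{t-1}$-measurable. The recursion gives
$$|\hat V^\eta_t-\hat V^{\eta'}_t|\le L\|\eta-\eta'\|,\qquad f^\eta_t(x+y)=f_t^{\eta+ye_t}(x),\qquad X^\eta_{t-1}\le\hat P_tf^\eta_t .\tag{2}$$
The last inequality holds because $a_t$ is feasible in the displaced problem. It is an equality when $\eta=0$. Therefore
$$J(\hat\pi)-\hat V_0=\sum_{t=1}^T\mathbb E\,\Delta_tf^0_t.\tag{3}$$

### 4.2. Algorithm Overview

Each term in (3) can be of order $L/\sqrt N$, so we need cancellation between periods. We prove that it occurs over any stretch of at most $N$ periods. Proposition 3 shows that it can fail over much longer stretches. The algorithm therefore reduces the number of stages to fewer than $N$.

**Algorithm 1 (Block SAA).** The input is $N\ge2$ samples per period and $\delta$.

1. If $N>T$, return the SAA policy.
2. Otherwise split $[T]$ into $n\le N-1$ consecutive blocks $I_1,\dots,I_n$ of length at most $k=\lceil T/(N-1)\rceil$. Let $t_j$ be the last period of $I_j$, and put $s=2\sqrt{k\ell}$.
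3. Set aside one sample from each period to form a reference path $d^\circ$. For any path $d$, let $y_j(d)$ be $\sum_{t\in I_j}(d_t-d_t^\circ)$ clipped to $[-s,s]$.
4. Form an $n$-stage problem. At stage $j$, all actions of block $I_j$ are chosen, and then $y_j(D)$ is observed. The cost is $\tilde G(a,y)=G(a,d^\circ+\sum_jy_je_{t_j})$.
5. Return the SAA policy of this problem, computed from the remaining $N-1$ samples.

### 4.3. Analysis of Block SAA

The proofs for this section are in Appendix B. In Lemmas 4–7, fix an interval $I$ of $n\le N$ periods, and consider only displacements supported on $I$. For an adapted process $W$, define its total drift and total variance on $I$ by
$$\operatorname{Dr}(W)=\sum_{t\in I}\mathbb E\big|\mathbb E[W_t\mid\mathcal F_{t-1}]-W_{t-1}\big|,\qquad \operatorname{Vr}(W)=\sum_{t\in I}\mathbb E\operatorname{Var}(W_t\mid\mathcal F_{t-1}).$$
Also put
$$\Gamma(\eta)=\sum_{t\in I}\mathbb E\,|\Delta_t(f_t^\eta-f_t^0)|.$$
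The first lemma takes the place of convexity.

**Lemma 4.** *We have $|M_t^\eta|\le L\|\eta\|$ and $\operatorname{Dr}(M^\eta)\le2L\|\eta\|+2\Gamma(\eta)$. Every adapted process with $|W_t|\le B$ satisfies $\operatorname{Vr}(W)\le B^2+2B\operatorname{Dr}(W)$.*

Next we need a small random displacement that smooths every period's demand at once. We write $\mathbb E_\zeta$ for expectation over the Gaussian variables that define it.

**Lemma 5.** *There are jointly Gaussian centered variables $\zeta\in\mathbb R^I$ and $(g_t)_{t\in I}$, with $v_t=\operatorname{Var}g_t\le1$, such that $\kappa:=(\mathbb E_\zeta\|\zeta\|^4)^{1/4}$ lies in $[1,C\ell^{3/2}]$ and, for every Lipschitz $\varphi$,*
$$\mathbb E_\zeta\varphi(\zeta+xe_t)=\mathbb E_\zeta[\varphi(\zeta)\Lambda_t(x)],\qquad\Lambda_t(x)=e^{xg_t-x^2v_t/2}.\tag{4}$$

Put $\bar\Gamma=(\mathbb E_\zeta\Gamma(\zeta)^2)^{1/2}$. The next lemma bounds the error caused by smoothing. The one after it establishes the cancellation.

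**Lemma 6.** *With probability at least $1-\delta/3$, every interval $I$ of length $n\le N$ satisfies $\bar\Gamma\le CL\kappa\ell^4\sqrt{n/N}$.*

**Lemma 7.** *For each fixed $I$, with probability at least $1-\delta/(3T)$,*
$$\sum_{t\in I}\mathbb E\,\Delta_tf_t^0\le\bar\Gamma+C(L\kappa+\bar\Gamma)\sqrt{n\ell/N}.$$

**Proposition 8.** *Under Assumption L with $\bar D=1$, for every $N\ge1$ and with probability at least $1-\delta$,*
$$\operatorname{Reg}(\hat\pi)\le C\ell^6L\big(\sqrt{T/N}+T/N\big).$$

It remains to bound the loss from not reacting to demand within a block. We do so by producing, one stage early, a copy of the noise whose partial sums stay close to the real ones.

**Lemma 9.** *Let $Y_1,\dots,Y_n$ be independent with values in $[-s,s]$. There is a sequence $Y'$ with the same law as $Y$ such that each $Y'_j$ is a function of $Y_1,\dots,Y_{j-1}$ and of randomness independent of $Y$, and*
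$$\mathbb E\|Y'-Y\|\le Cs\log(2n).$$

### 4.4. Complexity Results

**Theorem 10.** *Suppose that demands are independent and lie in $[0,\bar D]$, and that Assumption L holds. For every $N\ge2$, with probability at least $1-\delta$, Block SAA returns a policy with*
$$\operatorname{Reg}\le C\log^7(4TN/\delta)\,L\bar D\sqrt{T/N}.$$
*Hence $\tilde O(1+L^2\bar D^2T\epsilon^{-2})$ samples per period suffice for an $\epsilon$-optimal policy. For every system in Lemma 1, this is $\tilde O(1+\bar c^2\bar D^2T^3\epsilon^{-2})$.*

Now let there be $m$ products. The vectors $D_t\in[0,\bar D]^m$ are independent over time, but their coordinates may be dependent. Use the norm $\|x\|=\max_t\|x_1+\dots+x_t\|_\infty$, and suppose that $G$ satisfies Assumption L on all real paths.

We say that there are *at most $K$ supply states* if, for each $t$ and each real history $d_{1:t-1}$, the feasible prefixes $a_{1:t}$ fall into at most $K$ classes with two properties. Prefixes in the same class have the same feasible continuations. Moreover, the difference between their costs depends neither on the common continuation nor on $d_{t:T}$. In a backlog network with per-period ordering costs and constraints, the class is the vector of stocks and outstanding orders. Then $\log K$ is at most its dimension times the logarithm of the grid size.

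**Theorem 11.** *In this setting put $\ell=\log(4mTN/\delta)$ and $\lambda=\ell+\log K$. If $N\ge T\lambda$, then with probability at least $1-\delta$,*
$$\operatorname{Reg}(\hat\pi)\le C\ell^{3/2}L\bar D\sqrt{mT\lambda/N}.$$

**Remark 12.** In the base model, stationary demand saves a factor $T$ in the total number of samples (Qin et al., 2026; Han et al., 2026). There is no such saving in the worst case over the systems of Lemma 1. For $\epsilon\le T^{3/2}$ and constant $\bar c,\bar D$, Theorems 2(a) and 10 give a total of $\tilde\Theta(T^4\epsilon^{-2})$, whether or not the demands are identically distributed.

## 5. Conclusion

For one product with independent, bounded and uncensored demands, Lipschitz dependence on cumulative demand determines the minimax regret up to logarithmic factors. Particular systems, including the base model, can be easier than this worst case. We have not optimized the logarithms, and the algorithm must solve an empirical dynamic program that may be expensive. We leave open the optimal dependence on the number of products and the case of censored data.

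## Appendix A. Proofs of the Lower Bounds

### Proof of Theorem 2(a)

The initial stock is zero. In period 1 the retailer buys either nothing or one batch of $T+1$ units, and no later order is possible. The unit holding cost is 1 and the unit backlog cost is 3.

Under Bernoulli($\mu$) demands, buying nothing has expected cost $3\mu T(T+1)/2$. Buying the batch has expected cost $(1-\mu/2)T(T+1)$. The difference is $(2\mu-1)T(T+1)$.

Take $\mu=1/2\pm\gamma$ with $\gamma=1/(8\sqrt{N_{\rm tot}})$. The optimal choices differ, and the wrong choice loses $2\gamma T(T+1)\ge T^2/(4\sqrt{N_{\rm tot}})$. By (C3) in Appendix C, the two laws of the data have relative entropy at most $18\gamma^2N_{\rm tot}$, and hence total variation distance at most $3/8$. Under one of them the algorithm errs with probability at least $5/16$. ∎

### Proof of Theorem 2(b)

**The system.** There are $n=T/2$ cycles of two periods each. A contract delivers exactly one unit per cycle. The retailer chooses whether it arrives at the start of the first period (*early*) or of the second (*late*). In cycle $i$, first-period demand is 2 with probability $\lambda_i$ and is 1 otherwise. Second-period demand is zero. Unmet demand is lost without penalty. Each unit in stock at the end of a period costs 1. The initial stock is 1.

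The stock $x_i$ at the start of cycle $i$ is always 0 or 1. Let $m=\lfloor n/2\rfloor$ and $\gamma=\min\{1/2,m/(32\sqrt{N_{\rm tot}})\}$. For independent uniform signs $\sigma_1,\dots,\sigma_m$, set
$$\lambda_i=\frac{1+\gamma\sigma_i}{n-i+2}\quad(i\le m),\qquad\lambda_i=0\quad(i>m).$$

**The cost of a policy.** Use the potential $u_i=(n-i+1)x_i$, so that $u_1=n$ and $u_{n+1}=0$.

| $x_i$, action | Cost of the cycle and next stock | Mean of cost $+\,u_{i+1}-u_i$ |
|---|---|---|
| 1, late | $(1,1)$ | $0$ |
| 1, early | $(0,0)$ with probability $\lambda_i$, otherwise $(2,1)$ | $1-\lambda_i(n-i+2)$ |
| 0, early | $(0,0)$ | $0$ |
| 0, late | $(1,1)$ | $n-i+1$ |

The entry in the second row equals $-\gamma\sigma_i$ for $i\le m$ and equals 1 afterwards. Summing over cycles gives
$$J(\pi)\ge n-\gamma\Psi(\pi),\qquad\Psi(\pi)=\sum_{i\le m}\sigma_i\,\mathbb P_\pi(x_i=1,\text{ early in cycle }i).$$

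Let $\pi^\sigma$ choose early exactly when $x_i=0$, or when $i\le m$ and $\sigma_i=1$. It attains equality. For $i\le m$ it also satisfies
$$\mathbb P(x_i=1)\ge\prod_{j<i}\frac{n-j}{n-j+2}=\frac{(n-i+1)(n-i+2)}{n(n+1)}\ge\frac14 .$$
Thus $\Psi(\pi^\sigma)$ has mean at least $m/8$.

**What the algorithm can learn.** Let $\pi$ be the returned policy, and let $N_i$ be the number of samples from the first period of cycle $i$. Given the other signs, the event $\{x_i=1,\text{ early in cycle }i\}$ depends on $\sigma_i$ only through these samples.

By (C3), flipping $\sigma_i$ gives relative entropy at most $32\gamma^2/n$ per sample. The total variation distance is therefore at most $4\gamma\sqrt{N_i/n}$. Averaging over signs and data,
$$\mathbb E\Psi(\pi)\le\sum_{i\le m}2\gamma\sqrt{N_i/n}\le2\gamma\sqrt{N_{\rm tot}}\le m/16.$$

The variable $\Psi(\pi^\sigma)-\Psi(\pi)$ is at most $m$ and has mean at least $m/16$. So it is at least $m/32$ with probability at least $1/32$, and the same holds for some fixed $\sigma$. On this event $\operatorname{Reg}(\pi)\ge\gamma m/32$, which proves the claim. ∎

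### Proof of Proposition 3

Let demands be Bernoulli($1/N$), and put $b=\lceil4N\log(4T)\rceil$. Form $m=\lfloor T/(8b)\rfloor\ge2$ blocks of length $8b$. At the start of block $i$, the retailer may pass, or may pay a fee $c_i$ to book a set $A$ of $b$ periods in that block. The fees increase strictly and lie in $[L/8,L/4]$.

The final penalty is $(L/2)\min_A\max_{t\in A}d_t$, with the minimum taken over all bookings. It is $L/2$ if there are none. Each $d_t$ is 2-Lipschitz in $\|\cdot\|$, so Assumption L holds.

Call a period *quiet* if all its samples are zero. This has probability $(1-1/N)^N\ge1/4$. By a Chernoff bound, every block has at least $b$ quiet periods with probability at least $1-me^{-b/4}\ge3/4$. Assume this event.

Suppose that every booking before block $i$ has met a positive demand. In the empirical model, booking $b$ quiet periods has remaining cost $c_i$. Passing leads to a larger fee later or to the penalty $L/2$. So SAA makes a booking.

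Under the true law, any booking avoids all demand with probability $(1-1/N)^b\le1/(4T)$. With probability at least $3/4$, SAA therefore pays all $m$ fees and the penalty. Since $J^*\le L/2$,
$$\operatorname{Reg}(\hat\pi)\ge\tfrac34\left(\tfrac{mL}8+\tfrac L2\right)-\tfrac L2\ge\tfrac{mL}{32}.\qquad∎$$

## Appendix B. Proofs for Section 4

### Proof of Lemma 4

The bound on $|M^\eta_t|$ follows from (2). Also by (2), $M^\eta_{t-1}\le\hat P_t(f_t^\eta-f_t^0)$. Hence
$$b_t:=\mathbb E[M_t^\eta\mid\mathcal F_{t-1}]-M^\eta_{t-1}\ge\Delta_t(f_t^\eta-f_t^0).$$
The negative parts therefore satisfy $\sum_t\mathbb Eb_t^-\le\Gamma(\eta)$. By telescoping, $\sum_t\mathbb Eb_t\le2L\|\eta\|$. The drift bound follows from $|b_t|=b_t+2b_t^-$.

For the last claim, write
$$\mathbb E\operatorname{Var}(W_t\mid\mathcal F_{t-1})=\mathbb EW_t^2-\mathbb EW_{t-1}^2+\mathbb E\big[W_{t-1}^2-\mathbb E[W_t\mid\mathcal F_{t-1}]^2\big].$$
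Sum over $t$, and use $|x^2-y^2|\le2B|x-y|$ for $x,y\in[-B,B]$. ∎

### Proof of Lemma 5

Index $I$ by $[n]$ and let $h=\lceil\log_2n\rceil$. Attach an independent standard Gaussian $Z_Q$ to each dyadic subinterval $Q$ of $[2^h]$. Define $\zeta$ through its partial sums:
$$\zeta_1+\dots+\zeta_u=\sqrt{h+1}\sum_{Q\ni u}Z_Q,\qquad u\in[n].$$
Each partial sum has variance $(h+1)^2$. Gaussian tails and a union bound give $1\le\kappa\le C(h+1)\sqrt{\log(2n)}$.

The set $\{t,\dots,2^h\}$ is a disjoint union of a family $\mathcal Q_t$ of at most $h+1$ dyadic intervals. Adding $x/\sqrt{h+1}$ to each $Z_Q$ with $Q\in\mathcal Q_t$ turns $\zeta$ into $\zeta+xe_t$. The likelihood ratio of this Gaussian shift is $\Lambda_t(x)$, with
$$g_t=(h+1)^{-1/2}\sum_{Q\in\mathcal Q_t}Z_Q,\qquad v_t=|\mathcal Q_t|/(h+1).\qquad∎$$

### Proof of Lemma 6

**Step 1: a uniform Bernstein inequality.** Put $q=\lceil2\log_2N\rceil+1$, $j_*=\lceil\log_2N\rceil$ and $\lambda_j=2^j\ell^2$. Let $\mathcal P_j$ be the space of functions on $[0,1]$ that are polynomials of degree at most $q$ on each of the $2^j$ dyadic cells.

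Its dimension is $2^j(q+1)$. So its unit ball in the supremum norm has a $1/N$-net of size at most $(3N)^{2^j(q+1)}\le e^{C\lambda_j}$. Apply (C1) to every net point, every $t\le T$ and every $0\le j\le j_*$. With probability at least $1-\delta/3$, the following then holds. For every $B>0$ and every $w$ with $\|w\|_\infty\le B$ that is within $B/N$ of $\mathcal P_j$ in the supremum norm,
$$|\Delta_tw|\le C\sqrt{\lambda_j\operatorname{Var}_{P_t}(w)/N}+C\lambda_jB/N.\tag{5}$$
Indeed, $w$ is within $3B/N$ of $2B$ times a net point. This changes $\Delta_tw$ and the standard deviation by $O(B/N)$, which the last term absorbs. We work on this event, which does not depend on $I$.

**Step 2: smoothed value functions are nearly piecewise polynomial.** For $r=2^{-j}$, define $f_t^{\eta,j}=\mathbb E_\zeta f_t^{\eta+r\zeta}$. Let $x_0$ be the left end of a cell and let $x\in[0,1]$. By (2) and (4),
$$f_t^{\eta,j}(x_0+rx)=f_t^\eta(x_0)+\mathbb E_\zeta\big[(f_t^{\eta+r\zeta}(x_0)-f_t^\eta(x_0))\Lambda_t(x)\big].$$

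The power series of $\Lambda_t(x)$ in $x$ is its Hermite expansion. Its terms are orthogonal, and the term of degree $i$ has second moment $(x^2v_t)^i/i!$. Truncating at degree $q$ therefore has $L^2$ error at most $(\sum_{i>q}1/i!)^{1/2}\le1/N$. By Cauchy–Schwarz, $f_t^{\eta,j}$ is within $L\kappa2^{-j}/N$ of $\mathcal P_j$.

**Step 3: decomposition by scale.** Let
$$\gamma=\sup_\eta\frac{\Gamma(\eta)}{\kappa+\|\eta\|}.$$
By (2), $\gamma\le2nL<\infty$. Fix $\eta$ and put $H=\kappa+\|\eta\|$. Define
$$w_t^0=f_t^{\eta,0}-f_t^{0,0},\qquad w_t^j=(f_t^{\eta,j}-f_t^{\eta,j-1})-(f_t^{0,j}-f_t^{0,j-1})\quad(1\le j\le j_*).$$
The sum $\sum_jw_t^j$ is within $2L\kappa/N$ of $f_t^\eta-f_t^0$.

Put $B_j=6LH2^{-j}$. By (2), $|w_t^j|\le B_j$. By Step 2 and the inclusion $\mathcal P_{j-1}\subset\mathcal P_j$, the function $w_t^j$ is within $B_j/N$ of $\mathcal P_j$.

Let $W^j$ be the corresponding combination of the processes $X$, so that $W_t^j=w_t^j(D_t)$ for $t\in I$. By (2), $|W^j_t|\le B_j$ for all $t$. The coefficients in the combination sum to zero, so each $X^{\eta'}$ may be replaced by $M^{\eta'}$. There are at most four terms, and each has $\mathbb E_\zeta(\kappa+\|\eta'\|)\le2H$. Since $\operatorname{Dr}$ is a seminorm, Lemma 4 gives
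$$\operatorname{Dr}(W^j)\le16(L+\gamma)H,\qquad\operatorname{Vr}(W^j)\le C2^{-j}L(L+\gamma)H^2.$$

**Step 4: closing the bound.** Put $\theta=n\ell^2/N$. Apply (5) to $w_t^j$, sum over $t$, and use Cauchy–Schwarz. The factor $2^j$ in $\lambda_j$ cancels the factor $2^{-j}$ in both $\operatorname{Vr}(W^j)$ and $B_j$. Hence
$$\sum_{t\in I}\mathbb E|\Delta_tw_t^j|\le CH\big(\sqrt{\theta L(L+\gamma)}+\theta L\big).$$
There are at most $C\ell$ scales, and the remainder contributes at most $4nL\kappa/N\le4\theta LH$. Dividing by $H$ and taking the supremum over $\eta$ gives
$$\gamma\le C\ell\big(\sqrt{\theta L(L+\gamma)}+\theta L\big).$$
It follows that $\gamma\le CL(\ell\sqrt\theta+\ell^2\theta)\le CL\ell^4\sqrt{n/N}$, where we used $n\le N$. Finally, $\bar\Gamma\le2\kappa\gamma$. ∎

### Proof of Lemma 7

By the definition of $\Gamma$,
$$\sum_{t\in I}\mathbb E\Delta_tf_t^0\le\bar\Gamma+\sum_{t\in I}\mathbb E\,\mathbb E_\zeta\Delta_tf_t^\zeta.$$
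Equations (2) and (4), together with $\mathbb E_\zeta\Lambda_t(\cdot)=1$, give
$$\mathbb E_\zeta f_t^\zeta(x)=X_t^0+\mathbb E_\zeta[M_t^\zeta\Lambda_t(x-D_t)].$$
Since $\Delta_t$ has total mass zero,
$$\mathbb E_\zeta\Delta_tf_t^\zeta=\mathbb E_\zeta[M_t^\zeta\xi_t],\qquad\xi_t=\int\Lambda_t(x-D_t)\,\Delta_t(dx).$$

Fix the Gaussian variables. Then $\xi_t$ depends on the demand path only through $D_t$. Put $\bar\xi_t=\mathbb E\xi_t$ and $\Xi_t=\sum_{u\in I,\,u\le t}\bar\xi_u$.

The sequence $\mathbb EM_t^\zeta$ has total variation at most $\operatorname{Dr}(M^\zeta)$. Summation by parts and Lemma 4 give
$$\sum_t\bar\xi_t\,\mathbb EM_t^\zeta\le3\big(L\|\zeta\|+\Gamma(\zeta)\big)\max_t|\Xi_t|.$$
The remaining part is a sum of conditional covariances. By Cauchy–Schwarz and Lemma 4,
$$\sum_t\mathbb E[M_t^\zeta(\xi_t-\bar\xi_t)]\le\Big(\operatorname{Vr}(M^\zeta)\sum_t\mathbb E\xi_t^2\Big)^{1/2}\le3\big(L\|\zeta\|+\Gamma(\zeta)\big)\Big(\sum_t\mathbb E\xi_t^2\Big)^{1/2}.$$
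Averaging over the Gaussians, the two parts total at most $3(L\kappa+\bar\Gamma)\Upsilon$, where
$$\Upsilon=\Big(\mathbb E_\zeta\max_t\Xi_t^2\Big)^{1/2}+\Big(\sum_t\mathbb E_\zeta\mathbb E\xi_t^2\Big)^{1/2}.$$

The quantity $\Upsilon$ depends on the samples but not on the control problem. As a function of the samples, $\xi_t$ is a centered average of $N$ independent terms, and different periods use independent samples. Also, $\mathbb E_\zeta\Lambda_t(x)^2\le e$ for $|x|\le1$. Doob's $L^2$ inequality therefore bounds the mean of $\Upsilon$ over the samples by $3\sqrt{en/N}$.

Replacing one of the $nN$ samples changes one $\xi_t$ by at most $2\sqrt e/N$ in $L^2$. So it changes $\Upsilon$ by at most $4\sqrt e/N$. By (C2), $\Upsilon\le C\sqrt{n\ell/N}$ with probability at least $1-\delta/(3T)$. ∎

### Proof of Proposition 8

Split $[T]$ into $\lceil T/N\rceil$ intervals of length at most $N$. By Lemmas 6 and 7, with probability at least $1-2\delta/3$, each interval of length $n$ contributes at most $C\ell^6L\sqrt{n/N}$ to (3). Thus
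$$J(\hat\pi)-\hat V_0\le C\ell^6L\big(\sqrt{T/N}+T/N\big).$$

The value $\hat V_0$ is at most the cost of $\pi^*$ under $\bigotimes_t\hat P_t$. The mean of that cost over the samples is $J^*$. Each $\hat V_t$ is $L$-Lipschitz in $d_t$, so replacing one sample changes $\hat V_0$ by at most $L/N$. By (C2), $\hat V_0\le J^*+CL\sqrt{T\ell/N}$ with probability at least $1-\delta/3$. ∎

### Proof of Lemma 9

We first construct one density that has every law on $[-s,s]$ as an approximate convolution factor. We then use it as a buffer, from which each noise term is borrowed before it is observed.

**The buffer.** Let $\phi(x)=e^{-|x|/(3s)}/(6s)$, $h=\lceil2\log_2(2n)\rceil$ and $\rho=\phi^{*h}$. Let $F_j$ be the law of $Y_j$, and put $A_j=\delta_0-F_j$, where $\delta_0$ is the point mass at zero. Pointwise,
$$|A_j*\phi|\le(e^{1/3}-1)\phi\le\phi/2.$$
For $i\le h$, we have $A_j^{*i}*\rho=(A_j*\phi)^{*i}*\phi^{*(h-i)}$. Hence $|A_j^{*i}*\rho|\le2^{-i}\rho$.

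It follows that $\nu_j=\sum_{i=0}^{h-1}A_j^{*i}*\rho$ is nonnegative. It integrates to one because $A_j$ has mass zero. By telescoping,
$$\rho_j:=F_j*\nu_j=\rho-A_j^{*h}*\rho.$$
Thus $\rho_j\le2\rho$, and any two of the $\rho_j$ are within $2^{-h}$ in total variation.

**The coupling.** Draw $U_1\sim\rho_1$. At stage $j$, do the following with fresh randomness.

1. Split $U_j=Y_j'+Z_j$, using the conditional law of a pair drawn from $F_j\otimes\nu_j$ given its sum.
2. Observe $Y_j$ and put $U_j^+=Z_j+Y_j$.
3. If $j<n$, obtain $U_{j+1}$ from $U_j^+$ through a maximal coupling of $\rho_j$ and $\rho_{j+1}$.

Suppose that $U_j\sim\rho_j$ is independent of $Y'_{1:j-1}$. Then $(Y_j',Z_j)$ has law $F_j\otimes\nu_j$ and is independent of $Y'_{1:j-1}$. The variable $Y_j$ is independent of everything drawn so far. So $U_j^+\sim\rho_j$ is independent of $Y'_{1:j}$, and so is $U_{j+1}\sim\rho_{j+1}$. By induction, $Y'$ has the required law. Each $Y_j'$ is drawn before $Y_j$ is seen.

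**The distance.** We have $Y_j'-Y_j=U_j-U_j^+$. Step 3 changes some value with probability at most $n2^{-h}\le1/(4n)$. Since $\|Y'-Y\|\le2sn$ always, this event contributes at most $s$ to the expectation.

Otherwise the sums telescope to $\sum_{i\le j}(Y_i'-Y_i)=U_1-U_j^+$. Each variable $U$ among $U_1,U_1^+,\dots,U_n^+$ has density at most $2\rho$, so $\mathbb Ee^{|U|/(6s)}\le4(4/3)^h$. By Jensen's inequality, their largest absolute value has mean at most
$$6s\log\big(4(n+1)(4/3)^h\big)\le Cs\log(2n).\qquad∎$$

### Proof of Theorem 10

Take $\bar D=1$. If $N>T$, apply Proposition 8. Assume that $N\le T$, so that $k\le4T/N$.

**Approximating the path.** Call a path *regular* if, in each block, all sums of $d_t-\mathbb ED_t$ from the start of the block have absolute value at most $s/2$. By (C4), a random path is irregular with probability at most $2ne^{-2\ell}\le\min\{\delta/2,1/T\}$. Condition on a regular $d^\circ$.

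Put $Y_j=y_j(D)$ and $\tilde D=d^\circ+\sum_jY_je_{t_j}$. If $D$ is regular, no clipping occurs. The partial sums of $D-\tilde D$ then vanish at block ends and are at most $s$ in absolute value elsewhere. In all cases $\|D-\tilde D\|\le2T$. Hence
$$\mathbb E\|D-\tilde D\|\le s+2\le2s.\tag{6}$$
Write $\tilde J$ for expected cost in the block problem. By (6), every block policy satisfies $J(\pi)\le\tilde J(\pi)+2Ls$.

**Comparing the optimal values.** Take $Y'$ from Lemma 9. At the start of block $j$, draw fictitious demands $D'_{I_j}$ from the conditional law of $D_{I_j}$ given $y_j(D)=Y_j'$. Then $D'$ has the law of $D$.

Play the actions $a'$ that $\pi^*$ would choose on $D'$. The actions of block $j$ are determined before $Y_j$ is seen, so this is a randomized block policy. It is used only in the analysis. Randomization cannot improve on $\tilde J^*$. Lemma 9 and (6), applied to $D'$, give
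$$\tilde J^*\le\mathbb E\tilde G(a',Y)\le\mathbb E\tilde G(a',Y')+CLs\log(2n)\le J^*+2Ls+CLs\log(2n).$$

**Learning the block problem.** This problem satisfies Assumption L with the same $L$. Its noise terms are independent and lie in an interval of length $2s$. It has $n\le N-1$ stages and $N-1$ samples per stage. By Proposition 8, after rescaling, its SAA policy has regret at most $C\ell^6Ls$ with probability at least $1-\delta/2$.

Adding the three bounds gives $\operatorname{Reg}\le C\ell^6Ls$. Since $s\le4\sqrt{T\ell/N}$, the theorem follows. ∎

### Proof of Theorem 11

Take $\bar D=1$ and $I=[T]$. Use $\zeta=\sqrt m\,(\zeta^1,\dots,\zeta^m)$, with independent copies from Lemma 5. Then $\kappa\le C\sqrt m\,\ell^{3/2}$. Identity (4) holds with $\Lambda_t(x)=\prod_i\Lambda_t^i(x_i/\sqrt m)$, whose second moment is at most $e$ for $x\in[-1,1]^m$. Lemma 4, Lemma 7 and the bound on $\hat V_0$ therefore hold with the same proofs. Only Lemma 6 must be replaced.

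Put $w_t=f_t^\zeta-f_t^0$ and $B=L\|\zeta\|$. Condition on $\zeta$, on $D_{1:t-1}$, and on the samples of periods after $t$. Up to an additive constant, $w_t$ is determined by the classes of $a_{1:t}$ under the two histories $D_{1:t-1}$ and $(D+\zeta)_{1:t-1}$. So, up to a constant, it belongs to a list of at most $K^2$ functions bounded by $B$. This list is independent of the samples of period $t$.

By (C1), the inequality
$$|\Delta_tw_t|\le C\sqrt{\lambda\operatorname{Var}_{P_t}(w_t)/N}+C\lambda B/N$$
fails for some $t$ with probability at most $\delta/(3N^4)$, jointly over the samples, $\zeta$ and $D$. Let $\beta(\zeta)$ be the failure probability given the samples and $\zeta$. By Markov's inequality, $\mathbb E_\zeta\beta\le N^{-4}$ with probability at least $1-\delta/3$ over the samples.

Put $\theta=T\lambda/N\le1$. Summing over $t$ and applying Lemma 4 gives
$$\Gamma(\zeta)\le C\sqrt{\theta B(B+\Gamma(\zeta))}+C\theta B+2TB\beta(\zeta).$$
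Therefore $\Gamma(\zeta)\le CB(\sqrt\theta+T\beta(\zeta))$. By Hölder's inequality,
$$(\mathbb E_\zeta B^2\beta^2)^{1/2}\le L\kappa(\mathbb E_\zeta\beta)^{1/4}\le L\kappa/N.$$
Hence $\bar\Gamma\le CL\kappa\sqrt\theta$. Lemma 7, identity (3) and the bound on $\hat V_0$ now give $\operatorname{Reg}(\hat\pi)\le CL\kappa\sqrt\theta$. ∎

## Appendix C. Auxiliary Results

We use the following standard inequalities; see Boucheron et al. (2013) for background.

**(C1) Bernstein.** Let $|w|\le B$, and let $\hat P$ be the empirical law of $N$ independent draws from $P$. With probability at least $1-2e^{-x}$,
$$|(P-\hat P)w|\le\sqrt{2x\operatorname{Var}_P(w)/N}+4Bx/(3N).$$

**(C2) McDiarmid.** Suppose that a function of $k$ independent variables changes by at most $b$ when one variable is replaced. It exceeds its mean by more than $b\sqrt{kx/2}$ with probability at most $e^{-x}$.

**(C3) Pinsker.** We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For Bernoulli laws, $\mathrm{KL}(p\,\Vert\,q)\le(p-q)^2/(q(1-q))$.

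**(C4) Hoeffding's maximal inequality.** For $k$ independent variables in $[0,1]$, some centered partial sum exceeds $x$ in absolute value with probability at most $2e^{-2x^2/k}$.
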